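# No Feature Map of Proportional Width Linearizes XOR: Architecture-Free Thresholds for Nonlinearly Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random matrix theory describes when the conjugate kernel (CK) of a one-layer random network makes XOR linearly classifiable, taking label-aligned outliers as the criterion. We remove both the architecture and the spectral criterion. Let the label of a Gaussian vector in $\mathbb R^d$ be a fixed function of finitely many hidden directions, and suppose it is not the sign of a polynomial of degree below $k$. For *every* feature map of width $2d\le N\le cd^k/\log^k d$, and almost all choices of the directions, we prove that *every* linear readout has classification error at least $c\,(d/N)\log^{-k-3}(N/d)$. No smoothness, norm or margin condition is imposed. The bound depends only on $N/d$, so at proportional width the only patterns that can be linearized with vanishing error are halfspaces. Escaping this by pretraining takes order $d$ nats of information about the task. For the XOR mixture with signal-to-noise ratio (SNR) $r^2$, we show that superpolynomially small error becomes possible at $Nr^4\asymp d^2$, up to logarithms. Thus the scalings at which CK spikes emerge are optimal over all architectures in this sense.

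## 1 Introduction

A hidden layer helps a classifier when it makes the labels accessible to a linear readout. For random neural networks (NNs), random matrix theory (RMT) describes this mechanism precisely. When the sample size $n$, input dimension $d$ and width $N$ are proportional, random features behave like a noisy linear map [FW20, HL23], and low-rank structure in the data appears as spikes of the CK [WWF24].

Cranston, Wang, Kemp and Mahoney [CWKM26] applied this theory to the XOR Gaussian mixture. In the proportional regime with finite SNR, no CK outlier aligns with the labels. An aligned outlier can emerge when $r^2\asymp\sqrt d$, when $n\asymp N\asymp d^2$, or when the weights contain a large spike along the signal.

Their negative result concerns one architecture and its outlier eigenvectors. It leaves room for deeper networks, discontinuous activations, heavy-tailed weights and hand-designed features. It also leaves room for readouts that put enormous weight on the smallest eigenvalues. We therefore ask:

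> *Can any feature map of proportional width, chosen without knowledge of the task, make a nonlinear pattern linearly classifiable? If not, how wide must it be?*

The usual tools do not decide this. Spectral arguments control the $L^2$ norm of a readout, whereas classification sees only its sign. An accurate readout may have nearly all of its $L^2$ mass on the few points that it misclassifies. Counting parameters does not help either. XOR and halfspaces both have $O(d)$ parameters, and halfspaces are linear in the raw input.

### 1.1 Our Approach

Let $V$ be the $N$-dimensional space of all readouts. Linear and quadratic equivalents replace a particular feature matrix by a simpler matrix with the same spectrum. We replace an arbitrary $V$ by a subspace of $L^2$ that retains part of its sign information.

**Sign equivalents.** Fix a distribution over readouts and an integer $t$. We construct a subspace $E$ of dimension at most $N+t$ that serves a fraction $\exp(-\widetilde O(N/t))$ of the readouts. For each served readout $f$, the space $E$ nearly contains a function $g$ with

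$$
gf\ge 0,\qquad |g|\le 1,\qquad \|g\|_1\ge\widetilde\Omega(1/t).
$$

The hidden logarithms involve only $t$. Since $g$ is bounded, an error set of measure much less than $1/t$ cannot dominate it, and spectral arguments apply again. The hidden directions have entropy of order $d$, so we can afford $t\approx N/d$.

### 1.2 Our Contributions

1. **Arbitrary features: the width threshold is $d^k$.** Below this width the error is at least $d/N$, up to logarithms. Monomials of degree at most $k$ attain zero error for a pattern of degree $k$ (Theorem 1).
2. **Proportional limit: only halfspaces can be linearized.** Every other pattern has error bounded away from zero. On the XOR mixture, every readout stays bounded away from the Bayes risk (Corollary 2).
3. **Pretrained features: an information requirement.** The same error bound holds if the features carry $o(d)$ nats about the task (Corollary 3).
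4. **Large SNR: the boundary $Nr^4\asymp d^2$.** This scaling separates polynomial from superpolynomially small error, over all feature maps (Theorem 4).

| Regime | Scaling | Feature map | Best linear readout |
|---|---|---|---|
| Polynomial width (§4.1) | $d\lesssim N\ll d^k$ | arbitrary | error $\gtrsim d/N$ |
| Proportional limit (§4.2) | $N\asymp d$ | arbitrary | error $\Omega(1)$ |
| Pretrained (§4.3) | $N\asymp d$ | $o(d)$ nats on the task | error $\Omega(1)$ |
| Large SNR (§4.4) | $Nr^4\ll d^2$ | arbitrary | error $\gtrsim 1/N$ |
| Large SNR (§4.4) | $Nr^4\gg d^2$ | quadratic | error $d^{-\omega(1)}$ |

*Table 1: Summary of the results. The symbols $\ll,\gg,\gtrsim$ hide logarithmic factors.*

## 2 Additional Literature Review

**Kernels and random features on XOR.** Lower bounds for classifying XOR are known for particular representations. These include the neural tangent kernel [WLLM19] and one-layer random features [RGKZ21, CWKM26]. The staircase at widths $d^k$ is known for random-feature regression [GMMM21].

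**Arbitrary feature maps.** For the square loss, dimension counting gives lower bounds that hold for all feature maps [KMS20, Hsu21]. Kamath, Montasser and Srebro [KMS20] defined the corresponding quantity for the 0–1 loss, the probabilistic distributional dimension complexity. They showed that strong lower bounds on it would settle open problems in circuit complexity. This is the quantity we bound. To our knowledge, it was not known whether width $O(d)$ suffices for vanishing classification error on Gaussian XOR.

**Sign-rank.** The closest earlier result is Forster's theorem [For02], which bounds the dimension of exact sign representations. Applied with the Gaussian measure, it gives only $N\gtrsim d$ for XOR, and its proof tolerates an error of order $1/N$. Much stronger exact bounds are known for other classes, such as intersections of two halfspaces [BJ26]. Bindua, Hatami, Karimi and Robere [BHKR26] bound a distribution-free approximate sign-rank through VC dimension and monochromatic rectangles. For XOR these two methods give at most order $d$.

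**Sources of the techniques.** The idea that large values of a linear form are cheap to communicate underlies the point-location algorithm of [HKLM20]; see also [APS26]. Those works rely on Forster's position and lose logarithms of the dimension, which the proportional regime cannot afford. We use instead a bounded variant of Sinkhorn scaling [Sin64], and random signed sums in the spirit of CountSketch [CCF02]. Dual witnesses come from [ABFR94, RS10]. The use of hypercontractivity for functions of small support goes back to [KKL88].

## 3 Notations and Preliminaries

**Hidden patterns.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. A *pattern* is a fixed measurable function $h:\mathbb R^m\to\{\pm1\}$. A *task* is a matrix $U=(u_1,\dots,u_m)\in\mathbb R^{d\times m}$ with orthonormal columns, and $\nu$ is the uniform law on tasks. The label of $x$ is $y_U(x)=h(U^\top x)$.

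The *threshold degree* $\deg_\pm h$ is the least degree of a nonzero polynomial $P$ with $hP\ge0$ almost everywhere. It is infinite if there is no such polynomial. Thus $\deg_\pm h\le1$ exactly when $h$ agrees a.e. with a halfspace or a constant. The parity $\operatorname{sign}(\theta_1\cdots\theta_k)$ is orthogonal to all polynomials of degree below $k$, so its threshold degree is $k$. XOR is the case $k=2$.

**Feature maps and readouts.** A *feature map of width $N$* is any measurable $\Phi:\mathbb R^d\to\mathbb R^N$. Its *readouts* form the space $V_\Phi=\{\langle w,\Phi(\cdot)\rangle+w_0\}$. With $\operatorname{sign}0=1$, put

$$
\operatorname{err}(\Phi,U)=\inf_{f\in V_\Phi}\gamma\{\operatorname{sign}f\ne y_U\}.
$$

The readout may depend on $U$ in any way. Our bounds therefore hold for every loss, regularizer and number of labelled samples. Random networks independent of $U$ are covered by conditioning on their weights.

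**XOR mixture.** For $m=2$, let

$$
x=\tfrac{r}{\sqrt2}(s_1u_1+s_2u_2)+z,\qquad y=s_1s_2, \tag{3.1}
$$

where $s_1,s_2$ are uniform signs and $z\sim\gamma$, all independent. Up to rotation and scaling, this is the dataset of [CWKM26], with SNR $r^2$. Write $R(\Phi,U)=\inf_{f\in V_\Phi}\mathbb P(\operatorname{sign}f(x)\ne y)$, and let $R^*\le e^{-r^2/4}$ be the Bayes risk.

## 4 Main Results

We first state the general bound, and then consider proportional width, pretraining and large SNR.

### 4.1 Polynomial Width Case

**Theorem 1.** *Let $k\ge2$ be an integer and let $\deg_\pm h\ge k$. There is $c=c(h,k)>0$ such that the following holds for $d>m$. Suppose*

$$
2d\le N\le \frac{c\,d^k}{\log^k d},\qquad \kappa:=\frac Nd .
$$

*Then every feature map $\Phi$ of width $N$ satisfies*

$$
\nu\Big\{U:\ \operatorname{err}(\Phi,U)<\frac{c}{\kappa\log^{k+3}\kappa}\Big\}\le\exp\Big(-\frac{c\,d}{\log^k\kappa}\Big). \tag{4.1}
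$$

The range of widths is optimal up to the factor $\log^k d$. Indeed, if $\deg_\pm h=k$, the $\binom{d+k}{k}$ monomials of degree at most $k$ give zero error for every $U$. Widths below $2d$ are covered by padding $\Phi$ with zeros. The proof is in Appendix C.

**Remark.** We do not claim that the rate $d/N$ is optimal. The error may well stay of constant order for all $N\ll d^k$, but proving this meets a known obstacle. After discretization, a fixed lower bound with $N/d\to\infty$ would give explicit $M\times M$ matrices, with $\log M\asymp d$, whose rank remains $\omega(\log M)$ when a constant fraction of the entries is changed. The classical explicit rigidity bounds [Fri93] stop at a fraction of order $\log(M/N)/N$. That is the rate in (4.1), up to powers of $\log\kappa$.

### 4.2 Proportional Width and Finite SNR Case

**Corollary 2.** *Let $d\to\infty$ with $N/d\to\kappa\in[2,\infty)$, and let $U\sim\nu$ be independent of $\Phi$. Suppose $h$ is not a.e. a halfspace or a constant. There are $c,C>0$, depending only on $h$, such that the following hold with probability $1-e^{-\Omega(d)}$, where $\varepsilon=c/(\kappa\log^5\kappa)$.*

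**(i) (No linearization.)** $\operatorname{err}(\Phi,U)\ge\varepsilon$.

**(ii) (No linear separation.)** *If $n\ge Cd\kappa^2\log^6\kappa$ and $x_1,\dots,x_n$ are independent samples from $\gamma$, no hyperplane separates the points $\Phi(x_i)$ according to the labels $y_U(x_i)$.*

**(iii) (Gap to the Bayes risk.)** *For the XOR pattern and the mixture (3.1) with fixed $r>0$, there is $c_r>0$ with*

$$
R(\Phi,U)\ge R^*+c_r\,\varepsilon^2/\log(1/\varepsilon).
$$

Halfspaces have zero error with $\Phi(x)=x$. Part (i) therefore classifies the patterns that can be linearized with vanishing error at proportional width. Depth, activation and the law of the weights cannot enlarge this class.

### 4.3 Pretrained Feature Map Case

Now let $\Phi=\Phi_\Theta$ depend measurably on a random parameter $\Theta$ that may be correlated with $U\sim\nu$. For example, $\Theta$ may be the weights of a pretrained network. Let $I(\Theta;U)$ be the mutual information.

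**Corollary 3.** *In the setting of Theorem 1,*

$$
\mathbb P\Big(\operatorname{err}(\Phi_\Theta,U)<\frac{c}{\kappa\log^{k+3}\kappa}\Big)\le\frac{(I(\Theta;U)+\log2)\log^k\kappa}{c\,d}.
$$

At proportional width, vanishing error thus requires order $d$ nats. This is also the cost of specifying $U$ to any fixed accuracy. The spiked weights of [CWKM26] meet the requirement because the spike is one of the signal directions.

### 4.4 Large-SNR Case

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following hold for the mixture (3.1), whenever $1\le r^2\le d$ and $2\le N\le d^2$.*

**(i) (Below the boundary.)** *If $N\log^4N\le cd^2/r^4$, then every feature map of width $N$ satisfies*

$$
\mathbb E_U R(\Phi,U)\ge \frac{c}{N\log^3N}.
$$

**(ii) (Above the boundary.)** *Some feature map of width $N$, made of quadratic monomials, satisfies*

$$
\mathbb E_U R(\Phi,U)\le C\exp\big(-c\,r^2\sqrt N/d\big).
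$$

Take $N\asymp d$. The Bayes risk is superpolynomially small as soon as $r^2/\log d\to\infty$. A linear readout of task-independent features cannot match this until $r^2$ reaches $\sqrt d$, up to logarithms. This is the SNR at which the quadratic spike of [CWKM26] emerges. The proof is in Appendix D.

## 5 Proof Strategy for Main Results

Call a function $g$ on a probability space *$t$-flat* if $|g|\le1$ and $\|g\|_1\ge 1/(400\,t\log t)$. Distances between functions are taken in $L^2$. The first proposition is the formal version of the sign equivalent. It uses no Gaussian structure.

**Proposition 5 (Sign equivalent).** *There are absolute constants $C,t_*$ with the following property. Let $(\mathcal X,\mu)$ be a probability space and $V$ a space of measurable functions of dimension at most $N$. Let $\pi$ be a probability measure on a finite family of elements of $V$, each nonzero a.e. For every integer $t\ge t_*$ there are a subspace $E\subset L^2(\mu)$ with $\dim E\le N+t$ and a subfamily $B$ with*

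$$
\pi(B)\ge\tfrac18\exp\big(-CN\log^2t\,/\,t\big),
$$

*such that each $f\in B$ admits a $t$-flat $g$ with $gf\ge0$ and $\operatorname{dist}(g,E)\le t^{-2}$.*

The proof treats $t$ readouts at once. After a rescaling, $O(\log t)$ random signed sums of them reveal where each one is large, together with its sign there. These sums lie in $V$, so their level sets can be described with $O(N\log^2t)$ nats, a cost shared by all $t$ readouts.

The second proposition says that a space of dimension $\ll d^k$ rarely detects a signal of degree $k$. Its bound is relative to $\|g\|_1$, which can be much smaller than $\|g\|_2$. This is what allows widths up to $d^k$.

**Proposition 6.** *Let $k\ge2$, and let $\psi$ be a bounded function on $\mathbb R^m$ that is orthogonal, under the Gaussian measure, to all polynomials of degree below $k$. Put $\Psi_U(x)=\psi(U^\top x)$. There are $c_0,C_0>0$, depending only on $\psi$ and $k$, with the following property. Let $C_0\le t\le d^k$, and let $E\subset L^2(\gamma)$ be a subspace with $\dim E\le c_0d^k/\log^kt$. Then, for all $U$ outside a set of measure at most $\exp(-c_0d/\log^kt)$,*

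$$
\langle g,\Psi_U\rangle\le\tfrac14\|g\|_1\quad\text{for every $t$-flat $g$ with }\operatorname{dist}(g,E)\le t^{-2}.
$$

By duality we can choose $\psi$ with $h\psi\ge1$. A readout of small error then yields $\langle g,\Psi_U\rangle\ge\frac12\|g\|_1$. Comparing the measures in the two propositions gives Theorem 1.

## 6 Conclusion

At proportional width, no task-independent representation makes a nonlinear hidden pattern linearly classifiable with vanishing error. The scalings $N\asymp d^2$ and $r^2\asymp\sqrt d$, at which CK outliers detect XOR, are also where every architecture first becomes able to reach superpolynomially small error, up to logarithms. The main question left open is the true size of the error between widths $d$ and $d^k$.

## Appendix A: Preliminaries

We use four standard facts.

**(F1) Nets** [Hau95]. Let $V$ be a space of measurable functions of dimension at most $N$. The sets $\{f>a\}$, with $f\in V$ and $a\in\mathbb R$, have VC dimension at most $N+1$. For every probability measure $\mu$ and $\delta\le\frac12$, they admit a $\delta$-net of size at most $\delta^{-CN}$ in the metric $\mu(A\triangle A')$, where $C$ is absolute.

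**(F2) Hypercontractivity** [OD14, Chapters 9 and 11]. On Gaussian space or the uniform cube, a polynomial $F$ of degree at most $j$ satisfies $\|F\|_q\le(q-1)^{j/2}\|F\|_2$ for $q\ge2$.

**(F3) Concentration** [MS86, Chapter 6]. If $d>m$ and $\nu(\mathcal A)\ge\frac12$, the tasks at Frobenius distance at least $\delta$ from $\mathcal A$ have measure at most $Ce^{-cd\delta^2}$, where $c,C$ are absolute.

**(F4) Consistent classifiers** [BEHW89]. For linear classifiers of VC dimension $v$, take at least $C\varepsilon^{-1}(v\log(2/\varepsilon)+\log(2/\delta))$ independent samples. With probability at least $1-\delta$, every classifier consistent with them has error at most $\varepsilon$.

Write $P_j$ for the orthogonal projection onto Hermite or Fourier degree $j$.

**Lemma 7 (Level inequality).** *Let $t$ exceed an absolute constant. On Gaussian space or the cube, let $g$ be $t$-flat and $\|e-g\|_2\le t^{-2}$. Then $\|g\|_1\ge t^{-3/2}$, $\|e\|_2\le2$, and*

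$$
\|P_je\|_2\le\min\{6\log^{j/2}t,\ 2t^{3/2}\}\,\|g\|_1\qquad\text{for all }j.
$$

**Proof.** The first two claims are immediate, and they give the second bound in the minimum. Let $q=\log t$. By (F2), duality and $|g|\le1$,

$$
\|P_jg\|_2\le q^{j/2}\|g\|_{q/(q-1)}\le q^{j/2}\|g\|_1^{1-1/q}\le 5q^{j/2}\|g\|_1 .
$$

Finally, $\|P_j(e-g)\|_2\le t^{-2}\le\|g\|_1$. ∎

**Lemma 8 (Dual witness).** *If $\deg_\pm h\ge k$, there is a bounded $\psi$ with $h\psi\ge1$ that is orthogonal to all polynomials of degree below $k$.*

**Proof.** Let $\mathcal P$ be the space of these polynomials. The functionals $P\mapsto\mathbb E[\omega hP]$, with $\omega\ge0$ bounded, form a convex cone in the finite-dimensional space $\mathcal P^*$. If this cone were not the whole space, it would lie in a closed halfspace. Some $P\ne0$ would then satisfy $\mathbb E[\omega hP]\ge0$ for all such $\omega$. Hence $hP\ge0$ a.e., contrary to the assumption. So some $\omega$ has $\mathbb E[\omega hP]=-\mathbb E[hP]$ for all $P\in\mathcal P$. Take $\psi=(1+\omega)h$. ∎

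**Measurability.** For $f\in V_\Phi$, the readout $f+a$ is nonzero a.e. for all but countably many $a$. Also, $\operatorname{sign}(f+a)\to\operatorname{sign}f$ pointwise as $a\downarrow0$. On the set of readouts that are nonzero a.e., the map $f\mapsto\operatorname{sign}f\in L^1(\gamma)$ is continuous. The infima defining $\operatorname{err}$ and $R$ can therefore be taken over one countable family of readouts that are nonzero a.e. In particular, near-optimal readouts can be chosen measurably in $U$.

## Appendix B: Sign Equivalence for Arbitrary Feature Maps

We prove Proposition 5. Throughout, $t$ exceeds a large absolute constant, and $\pi$ has full support without loss of generality. Set

$$
\chi(s)=\frac{s^2}{1+s^2},\qquad p=\frac1{16t},\qquad K=\log t,\qquad L=\lceil20\log t\rceil .
$$

Note that $\chi(s)\le\min\{1,|s|\}$.

### B.1 Balancing

We may multiply all of $V$ by one positive function, and each member of the family by a positive scalar. Neither operation changes signs or increases the dimension. We claim that this can be done so that

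$$
\mathbb E_{f\sim\pi}\,\chi(f(x))=p\ \text{ for a.e. }x,\qquad \int\chi(f)\,d\mu\ge\frac p2\ \text{ for every member }f. \tag{B.1}
$$

Since the family is finite, we can choose $T$ with $\mu\{|f'|>e^{2T}|f|\}\le p/2$ for all members $f,f'$. For a vector $\eta=(\eta_f)$ with entries in $[-T,T]$, let $\omega_\eta(x)>0$ be the unique solution of

$$
\sum_f\pi(f)\,\chi\big(e^{\eta_f}\omega_\eta(x)f(x)\big)=p .
$$

The masses $m_f(\eta)=\int\chi(e^{\eta_f}\omega_\eta f)\,d\mu$ are continuous in $\eta$ and have $\pi$-average $p$.

By Brouwer's theorem, the map that sends each $\eta_f$ to the point of $[-T,T]$ nearest to $\eta_f+p-m_f(\eta)$ has a fixed point. Suppose $m_f<p$ there. Then $\eta_f=T$. Some other member $f'$ has $m_{f'}>p$, and so $\eta_{f'}=-T$. By the choice of $T$, we get $m_f\ge m_{f'}-p/2\ge p/2$. Replacing $V$ by $\omega_\eta V$ and $f$ by $e^{\eta_f}\omega_\eta f$ gives (B.1).

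### B.2 Encoding Many Readouts at Once

A *code* consists of a set $A\subset\mathcal X$ and functions $\hat y_1,\dots,\hat y_t:\mathcal X\to\{0,\pm1\}$. It *serves* $f$ if there are an index $i$ and a set $\Omega$ with $\mu(\Omega^c)\le t^{-10}$ such that

$$
\hat y_if\ge0\ \text{ and }\ |f|\mathbf 1_{A^c}\le3K\ \text{ on }\Omega,\qquad
\int_\Omega\min\{1,\ |f|\mathbf 1_{A^c}+|\hat y_i|\}\,d\mu\ge\frac p5. \tag{B.2}
$$

**Lemma 9.** *Some code serves a subfamily $B_0$ with $\pi(B_0)\ge\frac18\exp(-CN\log^2t/t)$.*

**Proof.** Draw $f_1,\dots,f_t$ independently from $\pi$, and let

$$
Q_i=\Big\{x:\ \sum_{i'\ne i}\chi(f_{i'}(x))\le\tfrac12\Big\}.
$$

On $Q_i$ we have $|f_{i'}|\le1$ for $i'\ne i$, hence $\sum_{i'\ne i}f_{i'}^2\le1$. The set $Q_i$ is independent of $f_i$. By (B.1) and Markov's inequality, $\mathbb P(x\notin Q_i)\le2tp=\frac18$ for a.e. $x$.

Call $i$ *good* if $\int_{Q_i}\chi(f_i)\,d\mu\ge p/4$. Given $f_i$, the expected share of $\int\chi(f_i)\,d\mu$ lying outside $Q_i$ is at most $\frac18$. So $i$ is good with probability at least $\frac34$. With probability at least $\frac12$, therefore, at least $t/2$ indices are good.

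Draw independent uniform signs $\xi_{\ell i}$ for $\ell\le L$ and $i\le t$. Define

$$
S_\ell=\sum_i\xi_{\ell i}f_i\in V,\qquad A=\{\max_\ell|S_\ell|>3K\},
$$

$$
\hat y_i=\mathbf 1\{\xi_{\ell i}S_\ell>K\ \text{for all }\ell\}-\mathbf 1\{-\xi_{\ell i}S_\ell>K\ \text{for all }\ell\}.
$$

Fix the functions $f_1,\dots,f_t$, a point $x$ and an index $i$. Write $W_\ell=S_\ell(x)-\xi_{\ell i}f_i(x)$, and consider three statements.

- **(a)** *If $|f_i(x)|>3K$, then $x\in A$.* For each $\ell$, at least one value of $\xi_{\ell i}$ gives $|S_\ell(x)|\ge|f_i(x)|$. So (a) fails with probability at most $2^{-L}$.
- **(b)** *$\hat y_i(x)f_i(x)\ge0$.* Failure forces $\xi_{\ell i}W_\ell f_i(x)<0$ for all $\ell$. This has probability at most $2^{-L}$.
- **(c)** *If $x\in Q_i$, then $x\notin A$ or $|\hat y_i(x)|=1$.* On $Q_i$, Hoeffding's inequality gives $\max_\ell|W_\ell|\le K$ except with probability $2Le^{-K^2/2}$. In that case $|f_i(x)|\le2K$ implies $x\notin A$, while $|f_i(x)|>2K$ implies $|\hat y_i(x)|=1$.

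The set of $x$ at which one of these fails for some $i$ has expected measure at most $t^{-11}$. Hence, with probability at least $\frac14$, this set has measure at most $t^{-10}/2$ and at least $t/2$ indices are good. Fix signs $\xi$ for which this event has conditional probability at least $\frac14$.

The code $(A,\hat y_1,\dots,\hat y_t)$ is now a fixed function of the $4L$ sets $\{\pm S_\ell>K\}$ and $\{\pm S_\ell>3K\}$. Replace each of these sets by a nearest member of a $t^{-11}$-net from (F1). This changes the code on a set of measure at most $4Lt^{-11}\le t^{-10}/2$. The new code belongs to a deterministic list of size $M\le\exp(CN\log^2t)$.

On the event above, let $\Omega$ be the set where the code is unchanged and (a)–(c) hold for all $i$. Statements (a) and (b) give the pointwise conditions in (B.2) for $f_i$. If $i$ is good, (c) shows that the integral in (B.2) is at least

$$
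\int_{\Omega\cap Q_i}\chi(f_i)\,d\mu\ge p/4-t^{-10}\ge p/5 .
$$

So with probability at least $\frac14$, one code on the list serves at least $t/2$ of the $f_i$. Let $b$ be the largest $\pi$-measure served by a code on the list. A union bound gives $\frac14\le M2^tb^{t/2}$, and hence $b\ge\frac18M^{-2/t}$. ∎

### B.3 Removing the Remaining Large Values

A served function can still be arbitrarily large on the small set $\Omega^c$. We remove these values one scale at a time, at a summable cost.

**Lemma 10.** *Let $A$ and $B_0$ come from Lemma 9. There are a set $A_\infty\supset A$ with $\mu(A_\infty\setminus A)\le4t^{-9}$ and a subfamily $B\subset B_0$ with $\pi(B)\ge\pi(B_0)\exp(-CN\log^2t/t)$ such that*

$$
\int_{A_\infty^c}f^2\,\mathbf 1\{|f|>t\}\,d\mu\le2t^{-6}\qquad\text{for all }f\in B.
$$

**Proof.** Put $t_j=t^{2^j}$ and $A_0=A$. We construct increasing sets $A_j$ and decreasing families $B_j$ with

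$$
\mu\big(\{|f|>t_j\}\setminus A_j\big)\le t_j^{-10}\qquad\text{for all }f\in B_j. \tag{B.3}
$$

For $j=0$ this follows from (B.2), since $3K\le t$.

Assume (B.3), and take any $f_1,\dots,f_{t_j}\in B_j$. Form $L_j=\lceil30\log t_j\rceil$ independent random signed sums $S_\ell$ of these functions, and let $H=\{\max_\ell|S_\ell|>t_j^2\}$. At each point of $H$, some $|f_i|$ exceeds $t_j$. Therefore $\mu(H\setminus A_j)\le t_j^{-9}$.

As in (a), a point where some $|f_i|$ exceeds $t_j^2=t_{j+1}$ lies outside $H$ with probability at most $2^{-L_j}\le t_j^{-20}/2$. Choose signs for which the set of such points outside $H$ has measure at most $t_j^{-20}/2$. Replace the $2L_j$ sets $\{\pm S_\ell>t_j^2\}$ by nearest members of a $t_j^{-21}$-net, and call their union $H'$. Then

$$
\mu(H'\setminus A_j)\le2t_j^{-9},\qquad \mu\big(\{|f_i|>t_{j+1}\}\setminus H'\big)\le t_{j+1}^{-10}\quad\text{for all }i. \tag{B.4}
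$$

At most $M_j=\exp(CN\log^2t_j)$ sets $H'$ arise in this way. For each of them, let $B(H')$ consist of the members of $B_j$ that satisfy the second inequality in (B.4). The product sets $B(H')^{t_j}$ cover $B_j^{t_j}$. Hence some $H'$ has $\pi(B(H'))\ge M_j^{-1/t_j}\pi(B_j)$. Set $B_{j+1}=B(H')$ and $A_{j+1}=A_j\cup H'$.

Let $A_\infty=\bigcup_jA_j$ and $B=\bigcap_jB_j$. The two measure bounds follow from $\sum_j2t_j^{-9}\le4t^{-9}$ and $\sum_j\log^2t_j/t_j\le2\log^2t/t$. By (B.3), the integral in the statement is at most $\sum_jt_{j+1}^2t_j^{-10}\le2t^{-6}$. ∎

### B.4 Proof of Proposition 5

Define

$$
E=\big(\mathbf 1_{A_\infty^c}V+\operatorname{span}\{\hat y_1,\dots,\hat y_t\}\big)\cap L^2(\mu),
$$

which has dimension at most $N+t$. For $f\in B$, take $i$ and $\Omega$ from (B.2) and put

$$
e=\frac{f\mathbf 1_{A_\infty^c}+\hat y_i}{4K},\qquad g=e\,\mathbf 1_\Omega .
$$

By (B.2), we have $gf\ge0$ and $|g|\le1$. The two terms of $e$ do not cancel on $\Omega$, so

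$$
\|g\|_1\ge\frac{p/5-4t^{-9}}{4K}\ge\frac1{400\,t\log t}.
$$

Lemma 10 gives $\|e-g\|_2\le(t+1)t^{-5}+\sqrt2\,t^{-3}\le t^{-2}$. In particular $e\in L^2(\mu)$, so $e\in E$. ∎

## Appendix C: Proofs for the Polynomial and Proportional Regimes

### C.1 Proof of Proposition 6

Constants may depend on $\psi,m,k$. Taking $C_0$ large makes both $t$ and $d$ large. We may assume $c_0\le1$, so that $\dim E\le d^k$. Put $q=\log t\le k\log d$ and $J=\lceil5k\log d\rceil$.

Identify the $j$-th Hermite space isometrically with the symmetric tensors in $(\mathbb R^d)^{\otimes j}$. Then

$$
P_j\Psi_U=U^{\otimes j}\psi_j,\qquad \psi_j\in(\mathbb R^m)^{\otimes j},\qquad \sum_j\|\psi_j\|^2=\|\psi\|_2^2,
$$

and $\psi_j=0$ for $j<k$. Let $\Pi_j$ be the orthogonal projection of $(\mathbb R^d)^{\otimes j}$ onto $P_jE$. Its range consists of symmetric tensors, so it is unaffected by permuting the factors of its argument. Let $\Pi_>$ be the orthogonal projection of $L^2(\gamma)$ onto $P_{>J}E$.

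Let $g$ be as in the statement, and choose $e\in E$ with $\|e-g\|_2\le t^{-2}$. Since $\|e\|_2\le2$,

$$
\langle g,\Psi_U\rangle\le\|\psi\|_2\,t^{-2}+2\|\Pi_>\Psi_U\|_2+\sum_{j=k}^J\|P_je\|_2\,\|\Pi_jU^{\otimes j}\psi_j\|. \tag{C.1}
$$

**Step 1: degrees above $J$.** Let $\mathcal B=\{U:\|\Pi_>\Psi_U\|_2>t^{-2}\}$, and suppose $\nu(\mathcal B)>0$. Draw $U,\tilde U$ independently from $\nu$ conditioned on $\mathcal B$. Cauchy–Schwarz for the Hilbert–Schmidt inner product gives

$$
t^{-8}\le\big(\mathbb E\|\Pi_>\Psi_U\|_2^2\big)^2\le\dim E\cdot\mathbb E\langle P_{>J}\Psi_U,P_{>J}\Psi_{\tilde U}\rangle^2\le Cd^k\,\mathbb E\|U^\top\tilde U\|^{2J}.
$$

For fixed $\tilde U$, the function $U\mapsto\|U^\top\tilde U\|$ is 1-Lipschitz, is at most 1, and has mean square at most $m^2/d$ under $\nu$. By (F3) it exceeds $\exp(-1)$ with $\nu$-probability at most $\exp(-c'd)$. Hence

$$
\mathbb E\|U^\top\tilde U\|^{2J}\le d^{-10k}+\exp(-c'd)/\nu(\mathcal B).
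$$

Since $t\le d^k$, we conclude that $\nu(\mathcal B)\le Cd^{9k}\exp(-c'd)$.

**Step 2: typical tasks.** For $0\le l\le j$ define

$$
M_{j,l}(U)=\max_{a\in[m]^l}\ \sup_{\|T\|=1}\big\|\Pi_j(u_{a_1}\otimes\cdots\otimes u_{a_l}\otimes T)\big\|,
$$

where $T$ ranges over $(\mathbb R^d)^{\otimes(j-l)}$. These numbers are at most 1 and are nonincreasing in $l$. For any random tensor $X$ of order $l$,

$$
\mathbb E\sup_{\|T\|=1}\|\Pi_j(X\otimes T)\|^2\le\operatorname{Tr}\big[\Pi_j(\mathbb EXX^\top\otimes I)\big]\le\dim E\cdot\|\mathbb EXX^\top\|. \tag{C.2}
$$

Take $X=u_{a_1}\otimes\cdots\otimes u_{a_l}$ with $U\sim\nu$. By Hölder's inequality, each entry of $X$ has second moment at most $C_ld^{-l}$. Write $X=X'+X''$, where $X'$ keeps the entries whose $l$ indices are distinct. At most $l^2d^{l-1}$ entries remain, so $\mathbb E\|X''\|^2\le C_l/d$.

The law of $U$ is invariant under changing the sign of a row. Two entries of $X'$ are therefore orthogonal in $L^2$ unless they have the same set of indices. It follows that $\|\mathbb EX'X'^\top\|\le l!\,C_ld^{-l}$. Applying (C.2) to $X'$ gives, uniformly in $j$,

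$$
\mathbb EM_{j,k}\le C\big(\sqrt{c_0}\,q^{-k/2}+d^{-1/2}\big),\qquad \mathbb EM_{j,k+1}\le Cd^{-1/2}. \tag{C.3}
$$

For an independent copy $\tilde X$, we also have $\|\mathbb EXX^\top\|^2\le\mathbb E\langle X,\tilde X\rangle^2\le C_ld^{-l}$, again by Hölder's inequality. Applying (C.2) to $X$ itself gives

$$
\mathbb EM_{j,l}\le C_l\,d^{k/2-l/4}. \tag{C.4}
$$

**Step 3: tasks near a typical task.** Let $\beta=2\sqrt m$ and $\delta=\eta q^{-k/2}$, where $\eta\le1/(2\beta)$ is a constant to be chosen. Suppose $\|U-U'\|_F\le\delta$. Expand each factor as $u_a=u'_a+(u_a-u_a')$. The entries of $\psi_j$ have absolute sum at most $m^{j/2}\|\psi\|_2$, so

$$
\|\Pi_jU^{\otimes j}\psi_j\|\le\|\psi\|_2\,m^{j/2}\sum_{l=0}^j\binom jl\delta^{j-l}M_{j,l}(U').
$$

By Lemma 7, the sum in (C.1) is at most $\Gamma(U')\|g\|_1$, where

$$
\Gamma(U')=\|\psi\|_2\sum_{j=k}^J\sum_{l=0}^j\min\{6q^{j/2},2t^{3/2}\}\,m^{j/2}\binom jl\delta^{j-l}M_{j,l}(U').
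$$

The function $\Gamma$ does not depend on $g$. We bound its mean under $\nu$. Fix an integer $l_0>4(2k+5k\log\beta)$.

For the terms with $l\ge l_0$, use the second entry of the minimum, monotonicity in $l$, and (C.4) at $l_0$. Their total mean is at most $Cd^{3k/2}\beta^Jd^{k/2-l_0/4}$, which tends to zero as $d\to\infty$.

For each $l<l_0$, use the first entry of the minimum and $m^{j/2}\binom jl\le\beta^j$. The sum over $j\ge\max\{k,l\}$ is then dominated by a geometric series of ratio $\beta\sqrt q\,\delta\le\frac12$. By (C.3), its mean is at most

- $Cq^{k/2}\delta=C\eta$ when $l<k$;
- $C\sqrt{c_0}+Cq^{k/2}d^{-1/2}$ when $l=k$;
- $Cq^{l_0/2}d^{-1/2}$ when $k<l<l_0$.

Choosing $\eta$ and $c_0$ small and $d$ large gives $\mathbb E\Gamma\le\frac1{20}$. So $\mathcal A=\{\Gamma\le\frac1{10}\}$ has measure at least $\frac12$.

By (F3) and Step 1, the tasks that lie in $\mathcal B$ or at distance at least $\delta$ from $\mathcal A$ have measure at most

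$$
C\exp(-c\eta^2d/q^k)+Cd^{9k}\exp(-c'd)\le\exp(-c_0d/q^k),
$$

after decreasing $c_0$ and increasing $C_0$. For every other task, (C.1) and $\|g\|_1\ge t^{-3/2}$ give

$$
\langle g,\Psi_U\rangle\le(\|\psi\|_2+2)t^{-2}+\tfrac1{10}\|g\|_1\le\tfrac14\|g\|_1 .\qquad∎
$$

### C.2 Proof of Theorem 1

Take $\psi$ from Lemma 8, $c_0$ and $C_0$ from Proposition 6, and $C$ from Proposition 5. Let $t=\lceil\Lambda\kappa\log^{k+2}\kappa\rceil$ for a constant $\Lambda\ge3$. Since $\kappa\ge2$, we have $\log t\le C_k\log\Lambda\,\log\kappa$. For $\Lambda$ large, therefore, $t\ge\max\{t_*,C_0\}$ and

$$
\frac{C(N+1)\log^2t}{t}\le\frac{c_0d}{2\log^kt}. \tag{C.5}
$$

If $c$ is small, the assumed range of $N$ is empty unless $d$ is large. We then have $t\le N\le d^k$ and $N+1+t\le c_0d^k/\log^kt$.

Put $\varepsilon=1/(1600\|\psi\|_\infty t\log t)$ and $\mathcal G=\{U:\operatorname{err}(\Phi,U)<\varepsilon\}$. Assume $\nu(\mathcal G)>0$. For $U\in\mathcal G$, choose a readout $f_U$ with error below $\varepsilon$ from the countable family of Appendix A. Pass to a subset $\mathcal G'$ with $\nu(\mathcal G')\ge\nu(\mathcal G)/2$ on which $f_U$ takes finitely many values.

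Apply Proposition 5 to $V_\Phi$ and the law of $f_U$ given $U\in\mathcal G'$. By (C.5), we obtain a space $E$ and a set of tasks of measure at least

$$
\tfrac1{16}\,\nu(\mathcal G)\exp\big(-c_0d/(2\log^kt)\big). \tag{C.6}
$$

Each of these tasks admits a $t$-flat $g$ with $gf_U\ge0$ and $\operatorname{dist}(g,E)\le t^{-2}$.

Where $f_U$ classifies correctly, $g\Psi_U\ge|g|$ a.e. Elsewhere $g\Psi_U\ge|g|-2\|\psi\|_\infty$. Hence

$$
\langle g,\Psi_U\rangle\ge\|g\|_1-2\|\psi\|_\infty\varepsilon\ge\tfrac12\|g\|_1 .
$$

All these tasks therefore lie in the exceptional set of Proposition 6. Comparing its measure with (C.6) gives

$$
\nu(\mathcal G)\le16\exp\big(-c_0d/(2\log^kt)\big).
$$

Finally, $\log t=O(\log\kappa)$, $t\log t=O(\kappa\log^{k+3}\kappa)$, and $d/\log^kt$ is large. Decreasing $c$ gives (4.1). ∎

### C.3 Proofs of Corollaries 2 and 3

**Proof of Corollary 2.** Part (i) is Theorem 1 with $k=2$, after padding if $N<2d$. Part (ii) follows from (i) and (F4), applied with accuracy $\varepsilon/2$ and failure probability $e^{-N}$.

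For (iii), write $\theta_i=\langle u_i,x\rangle$. The two class-conditional densities with respect to $\gamma$ are $p_\pm=e^{-r^2/2}\cosh(r(\theta_1\pm\theta_2)/\sqrt2)$. Thus

$$
\tfrac12(p_+-p_-)=e^{-r^2/2}\sinh(r\theta_1/\sqrt2)\sinh(r\theta_2/\sqrt2).
$$

The Bayes rule is $y_U=\operatorname{sign}(\theta_1\theta_2)$. The excess risk of $f$ is therefore at least

$$
\tfrac12r^2e^{-r^2/2}\int_{\{\operatorname{sign}f\ne y_U\}}|\theta_1\theta_2|\,d\gamma .
$$

By (i), the domain of integration has measure at least $\varepsilon$. For small $s$ we have $\gamma\{|\theta_1\theta_2|\le s\}\le Cs\log(1/s)$. With $s=c'\varepsilon/\log(1/\varepsilon)$ this is at most $\varepsilon/2$, so the integral is at least $s\varepsilon/2$. ∎

**Proof of Corollary 3.** Under the product of the laws of $\Theta$ and $U$, Theorem 1 bounds the probability of the event by $e^{-b}$, where $b=cd/\log^k\kappa$. Let $P$ be its probability under the joint law. The data-processing inequality for relative entropy gives $I(\Theta;U)\ge Pb-\log2$. ∎

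## Appendix D: Proof for the Large-SNR Regime

### D.1 Proof of Theorem 4(i)

By padding $\Phi$ and decreasing $c$, we may assume that $N$ and $D=\lfloor d/(8r^2)\rfloor$ exceed large absolute constants. Put $t=\lceil N\log^2N\rceil$ and $\varepsilon=c_1/(t\log t)$, with $c_1$ a small absolute constant. Suppose $\mathbb E_UR(\Phi,U)<\varepsilon$, and choose readouts $f_U$ with average risk below $\varepsilon$.

**Step 1: a common input distribution.** In (3.1) the law of $x$ depends on $U$. We embed a family of tasks that share one input law. Take the following independent variables:

- a Haar orthogonal matrix $O$;
- $s$ uniform on $\{\pm1\}^{2D}$;
- $\zeta$ uniform on $[-1,1]^{2D}$;
- $\varrho$ uniform on $[d+r^2,\ d+r^2+\sqrt d]$.

The vector $v=rs/\sqrt2+\zeta$ satisfies $\|v\|^2\le8Dr^2\le d$. Define

$$
X=O\big(v,\sqrt{\varrho-\|v\|^2},0,\dots,0\big)^\top .
$$

For $i\le D<j\le2D$, let $U_{ij}$ consist of columns $i$ and $j$ of $O$.

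We compare the law of $(X,U_{ij},s_i,s_j)$ with that of $(x,U,s_1,s_2)$ in (3.1), where $U\sim\nu$. Both are invariant under simultaneous rotation of the input and the task. It suffices to compare the laws of $U^\top x$ and $\|x\|^2-\|U^\top x\|^2$, given the two signs.

In the embedded model, the first is uniform on a square of side 2 around the cluster centre. The Gaussian density of (3.1) is bounded below there. Given the first, the second is uniform on an interval of length $\sqrt d$ inside $[d-C\sqrt d,\ d+C\sqrt d]$. The $\chi^2_{d-2}$ density is at least $c'/\sqrt d$ on that interval. So the density ratio is at most an absolute constant $C_1$.

Consequently we can fix $(O,\zeta,\varrho)$ so that the functions $f_{ij}(s)=f_{U_{ij}}(X)$ predict $s_is_j$ with average error at most $C_1\varepsilon$. At least $D^2/2$ pairs then have error at most $2C_1\varepsilon$. Together with the constants, these functions lie in a space of dimension at most $N+1$ on the cube. Adding a small positive constant makes each of them nonzero without changing its signs.

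**Step 2: counting dimensions.** Apply Proposition 5 with the uniform law on those pairs. Since $N\log^2t/t=O(1)$, we obtain a space $E$ of dimension at most $3t$ that serves at least $c'D^2$ pairs. For each served pair, take the $t$-flat $g$ and an $e\in E$ with $\|e-g\|_2\le t^{-2}$. If $c_1$ is small,

$$
\langle e,s_is_j\rangle\ge\|g\|_1-4C_1\varepsilon-t^{-2}\ge\tfrac12\|g\|_1 .
$$

Lemma 7 gives $\|P_2e\|_2\le6\log t\,\|g\|_1$. So the projection of $s_is_j$ onto $P_2E$ has norm at least $1/(12\log t)$. The functions $s_is_j$ are orthonormal, and Bessel's inequality yields

$$
\frac{c'D^2}{144\log^2t}\le\dim P_2E\le3t .
$$

Thus $d^2/r^4\le CN\log^4N$. For small $c$ this contradicts the hypothesis. Hence $\mathbb E_UR(\Phi,U)\ge\varepsilon\ge c/(N\log^3N)$. ∎

### D.2 Proof of Theorem 4(ii)

Let $d'=\lfloor\sqrt N\rfloor$, and let $\Phi$ list the quadratic monomials in the first $d'$ coordinates. There are at most $N$ of them. If $d'$ is bounded, the claim holds by enlarging $C$, so assume $d'$ is large.

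Let $G$ be the top $d'\times2$ block of $U$. The matrix $G^\top G$ has mean $(d'/d)I$, and its entries have variance $O(d'/d^2)$. So the least singular value of $G$ has median at least $\frac34\sqrt{d'/d}$. It is a 1-Lipschitz function of $U$. By (F3), it is at least $\frac12\sqrt{d'/d}$ except with probability $Ce^{-cd'}$.

On this event, the columns $w_1,w_2$ of $G(G^\top G)^{-1}$ have squared norm at most $4d/d'$. Writing $x'$ for the first $d'$ coordinates of $x$, we have, given the signs,

$$
\langle w_i,x'\rangle\sim\mathcal N\big(rs_i/\sqrt2,\ \|w_i\|^2\big).
$$

The readout $\langle w_1,x'\rangle\langle w_2,x'\rangle$ therefore has sign $s_1s_2$, except with probability at most $2\exp(-r^2d'/(16d))$. Since $r^2\le d$, both failure probabilities are at most $C\exp(-cr^2\sqrt N/d)$. ∎
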